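# Optimal Degrees for Dose-Response Estimation under Networked Interference via Rational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard target under networked interference is the mean outcome as a smooth function of the fraction of treated neighbors. Chen et al. (2024) treat this fraction as continuous and give a doubly robust estimator whose $L^2$ rate has leading term $n^{-1/3}\sqrt{\log n}$. A unit of degree $d$, however, can only receive multiples of $1/d$. We determine how far the rate can be improved once this is taken into account.

We assume two bounded derivatives, a mean curve common to all units, a known propensity with overlap on the attainable exposures, and dependence of a degree-$d$ unit on $O(d)$ others. We take the best degree histogram, subject to a divisibility condition, and the worst network with that histogram. With at most $M$ distinct degrees, all within a factor $\rho\ge2$, the minimax rate is
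$$\max\{\,n^{-4/11},\ (nM)^{-1/3},\ (n\rho)^{-10/29}\,\}.$$
The exponent $1/3$ is therefore optimal for equal degrees, and unequal degrees raise it to exactly $4/11$. A doubly robust estimator attains the rate. Without a common curve, the optimum is $n^{-1/3}$ for all $M$ and $\rho$.

The same formula gives the optimum over all cluster sizes, designs and estimators in saturation experiments with independent clusters and a common curve. Finally, one specially wired network attains the independent-sample rate $n^{-2/5}$.

## 1. Introduction

When a vaccine or a subsidy reaches part of a community, each person's outcome may depend on the share of their contacts who received it. The mean outcome as a function of that share is a dose-response curve, and spillover effects are its increments.

One way to estimate the curve is to borrow methods for continuous treatments. Chen et al. (2024) do this with targeted learning. Under bounded second derivatives and overlap, their Theorem 6.1 gives an $L^2$ error of order $n^{-1/3}\sqrt{\log n}+r_1r_2$ when the two treatment arms have comparable sizes. Here $r_1$ and $r_2$ are the errors of the propensity and outcome models. Independent samples permit the rate $n^{-2/5}$ (Kennedy et al., 2017), so one might expect a sharper analysis to give the exponent $2/5$.

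However, that theorem treats the exposure as having a density, and its proof uses tools for independent observations. On a network, both simplifications fail because of the degree. A small degree makes the exposures coarse, while a large degree makes many units share neighbors.

A heuristic calculation shows the trade-off. If dependence leaves $n/d$ effective observations, estimating the curve at $K$ doses has squared error about $K^{-4}+Kd/n$. A single degree supplies $K$ doses only when $d\approx K$, which gives the rate $n^{-1/3}$. All denominators up to $d$ together supply about $d^2$ fractions, which suggests $d\approx\sqrt K$ and the rate $n^{-4/11}$. These fractions are unevenly spaced, though, and leave wide gaps around $0$, $1/2$, $1/3$ and other simple rationals.

We make this calculation exact by answering three questions:

1. What limits every estimator (Section 4)?
2. How should degrees be chosen and combined (Section 5)?
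3. What is the resulting optimal rate (Section 6)?

Our results hold for every integer smoothness. For two derivatives, they are as follows.

- **A sharp rate.** Under a common curve, overlap and local dependence, we find the best guarantee that depends on the network only through its degrees. It is $n^{-1/3}$ with boundedly many distinct degrees, $n^{-10/29}$ with comparable degrees, and $n^{-4/11}$ with unrestricted degrees. The lower bounds hold even with a known constant propensity, i.i.d. covariates and i.i.d. Gaussian noise.
- **The role of the common curve.** If the curve may vary with the degree, the best such guarantee is exactly $n^{-1/3}$. Only the logarithm can then be removed from the leading term of Chen et al.
- **Unequal clusters are better.** In saturation experiments with independent clusters and a common curve, the best design with equal cluster sizes has rate $n^{-1/3}$. The best design overall has rate $n^{-4/11}$.
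- **Wiring can do more than degrees.** We construct a network on which the assumptions of the first item give the rate $n^{-2/5}$.

## 2. Related Works

**Continuous treatments.** For independent data, Kennedy et al. (2017) smooth a doubly robust pseudo-outcome and obtain the regression rate of Stone (1982) plus a product of nuisance errors. Bonvini and Kennedy (2022) refine this analysis. Nie et al. (2021) introduced the spline targeting that Chen et al. (2024) extend to networks. In these analyses, the attainable doses do not depend on the dependence structure.

**Estimation under interference.** We use the exposure model of Forastiere et al. (2021). Ogburn et al. (2024) develop targeted estimation with dependent network observations. Schröder et al. (2026) give orthogonal estimators with separate analyses for discrete and continuous exposures. Our problem lies between those two cases, because the target is a continuous curve and the exposures lie on degree-dependent grids.

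**Minimax theory and design.** The closest lower bounds are those of Kandiros et al. (2026) and Karwa and Airoldi (2026). They study scalar estimands on a given network, including, in the latter paper, contrasts between attainable doses. Effective sample sizes of order $n/d$ already appear in that literature. Saturation experiments are studied by Hudgens and Halloran (2008), and Baird et al. (2018) optimize the saturations for equal cluster sizes. In ordinary cluster trials, variation in cluster size reduces efficiency (Eldridge et al., 2006). We know of no earlier result that optimizes degrees or cluster sizes for estimating a smooth curve.

**Sampling grids and small denominators.** Cai and Yuan (2011) show that observing random curves on a common grid can be worse than observing them at varying locations. In our problem each location also has a cost, namely its denominator. Kruyswijk and Meijer (1977) show that the smallest denominators in $K$ equal subintervals of $[0,1]$ have average order $\sqrt K$; see Marklof (2024) for recent work. This fact underlies the heuristic above, although our proofs use only Dirichlet's approximation theorem. Our lower bound combines Assouad's method (Tsybakov, 2009) with a random, unlearnable regression function, an idea found in Robins and Ritov (1997).

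## 3. Notation, Assumptions and Risks

Fix an integer $s\ge1$ and constants $c\ge2$ and $\kappa\ge4$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on these. Throughout, $n$ exceeds a threshold depending only on $s$.

A network $G$ is a nonempty simple undirected graph without isolated units. Unit $i$ has neighbors $\mathcal N_i$, degree $d_i$, covariates $X_i$ and treatment $T_i\in\{0,1\}$. Put $W_i=(X_i,X_{\mathcal N_i})$. The exposure is
$$Z_i=\frac1{d_i}\sum_{j\in\mathcal N_i}T_j\in\Gamma_{d_i},\qquad \Gamma_d=\{0,1/d,\dots,1\}.$$
We observe $O_i=(W_i,T_i,Z_i,Y_i)$ for every unit, where $Y_i=Y_i(T_i,Z_i)$.

**Assumption 3.1 (Smooth outcomes).** For $t\in\{0,1\}$ and $z\in[0,1]$,
$$Y_i(t,z)=\mu(t,z,W_i)+V_i(t).$$
The noise array $V$ is independent of $(X,T)$, and its entries have mean zero and variance at most one. The function $\mu$ is $C^s$ in $z$, with $|\partial_z^k\mu|\le1$ for $0\le k\le s$.

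Let $\psi_i(t,z)=\mathbb E\,Y_i(t,z)$. The **target** $\psi$ is the average of the $\psi_i$ over the units. We measure error by $\|f\|^2=\sum_t\int_0^1f(t,z)^2dz$.

**Assumption 3.2 (Common curve).** Every unit has $\psi_i=\psi$.

**Assumption 3.3 (Overlap on the grid).** For $t\in\{0,1\}$ and $z\in\Gamma_{d_i}$,
$$g_i(t,z\mid w):=(d_i+1)\,\mathbb P(T_i=t,Z_i=z\mid W_i=w)\in[1/c,c].$$

**Assumption 3.4 (Local dependence).** Each unit $i$ belongs to a set $B_i$ of at most $\kappa d_i$ units in its connected component, such that $O_i$ and $O_j$ are independent for each $j\notin B_i$.

Assumption 3.2 is implicit whenever units are treated as identically distributed. Assumption 3.3 is the grid version of the density bound in Chen et al. (2024). Assumption 3.4 suits clustered networks, whose two-step neighborhoods have size $O(d_i)$. It typically fails on tree-like networks of large degree.

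For $M\ge1$ and $\rho\ge2$, an **$(n,M,\rho)$-network** has at most $n$ units, at most $M$ distinct degrees, and $d_{\max}\le\rho\,d_{\min}$. Taking $M=\rho=n$ removes the last two restrictions.

A **profile** is a degree histogram $(n_d)$ in which $2d$ divides $n_d$. Every profile is realized by a disjoint union of complete bipartite graphs $K_{d,d}$. Any histogram meets the divisibility condition after at most $d_{\max}^2$ entries are removed.

**Definition 3.5 (Minimax risks).** Let
$$R(G)=\inf_{\hat\psi}\sup_P\big(\mathbb E_P\|\hat\psi-\psi\|^2\big)^{1/2}.$$
The supremum is over laws satisfying Assumptions 3.1–3.4, and is zero if there are none. The estimator may use $G$ and the true $g_i$. Let
$$R(n,M,\rho)=\min_{(n,M,\rho)\text{-profiles}}\ \ \max_{G\text{ with that profile}}R(G).$$

Thus $R(n,M,\rho)$ is the best guarantee available from the profile alone. We will show that it has order
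$$\varepsilon(n,M,\rho)=\max\Big\{n^{-\frac{2s}{4s+3}},\ (nM)^{-\frac{s}{2s+2}},\ (n\rho)^{-\frac{s(2s+1)}{4s^2+6s+1}}\Big\}.\tag{1}$$

## 4. What Limits Every Estimator?

Call $G$ a **block network** if it is a disjoint union of cliques, or a disjoint union of graphs $K_{d,d}$. The components may have different sizes. A **block** is a clique in the first case and one side of a component in the second.

**Theorem 4.1.** *Let $G$ be an $(n,M,\rho)$ block network. Let the $X_i$ be i.i.d. uniform on $\{-1,1\}^p$, with $p=5(4s+3)$, and let $V_i(0)=V_i(1)$ be i.i.d. standard normal. Fix any known law of $T$ given $X$, and any estimator $\hat\psi$.*

*(a) Some $\mu$ satisfying Assumptions 3.1 and 3.2 has $(\mathbb E\|\hat\psi-\psi\|^2)^{1/2}\gtrsim\varepsilon(n,M,\rho)$.*

*(b) Some $\mu$ satisfying Assumption 3.1 has $(\mathbb E\|\hat\psi-\psi\|^2)^{1/2}\gtrsim n^{-s/(2s+2)}$.*

*(c) If $G$ is $d$-regular, (a) also holds with the bound $d^{-s}+(d/n)^{s/(2s+1)}$.*

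*The same bounds hold without covariates, for a noise law that is shared within blocks and independent between them. In every case, the error has at least the stated order with probability bounded away from zero.*

The proof is in Appendix A. It places small bumps between the exposures that low-degree units can receive. Only high-degree blocks see these bumps, and there are few such blocks. The third term of (1) also uses the interval $(0,1/d_{\max})$, which contains no attainable exposure.

These bounds are not caused by poor overlap. On a bipartite network, let each side of each component draw an independent $U\sim\mathrm{Unif}[0,1]$ and treat its units independently with probability $U$. We call this **uniform saturation**. Since
$$\int_0^1\binom dk u^k(1-u)^{d-k}du=\frac1{d+1},$$
the exposure $Z_i$ is uniform on its grid. It is also independent of $T_i$, so $g_i\equiv1/2$. On a union of graphs $K_{d,d}$, the instances of Theorem 4.1 then satisfy Assumptions 3.3 and 3.4.

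For $s=2$, part (c) says that a uniform guarantee of $n^{-1/3}\sqrt{\log n}$ on a regular block network requires $d=n^{1/6}$, up to logarithmic factors. This restriction is invisible when the exposures are idealized as continuous and independent.

## 5. How Can the Limit Be Reached?

The estimator has three modules. The lemmas of this section are proved in Appendix B.

The **grid module** estimates the curve at the exposures of one degree. Let $\hat\mu$ and $\hat g_i$ be fixed nuisance estimates, for example fitted on independent data, with $|\hat\mu|\le1$ and $\hat g_i\ge1/c$. Write $r_1=\max_i\|\hat g_i-g_i\|_\infty$ and $r_2=\|\hat\mu-\mu\|_\infty$.

For a set $A$ of units of degree $d$ and for $z\in\Gamma_d$, let $\hat\psi_A(t,z)$ be the average over $A$ of the augmented inverse probability scores (Robins et al., 1994)
$$\varphi_i(t,z)=\hat\mu(t,z,W_i)+\frac{(d+1)\mathbf 1\{T_i=t,Z_i=z\}}{\hat g_i(t,z\mid W_i)}\big(Y_i-\hat\mu(t,z,W_i)\big).$$

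**Lemma 5.1.** *Let $\psi_A$ be the average of $\psi_i$ over $A$, and let $\beta(A)=\max_{i\in A}|B_i\cap A|\le\kappa d$. Under Assumptions 3.1, 3.3 and 3.4,*
$$\mathbb E\big(\hat\psi_A(t,z)-\psi_A(t,z)\big)^2\lesssim\frac{d\,\beta(A)}{|A|}+r_1^2r_2^2.$$

The **denominator module** selects a few degrees whose grids come close to most of $[0,1]$. For a set $\mathcal Q$ of degrees, let $u(\mathcal Q,h)$ be the Lebesgue measure of the points of $[0,1]$ at distance more than $h$ from $\bigcup_{d\in\mathcal Q}\Gamma_d$.

**Lemma 5.2.** *For integers $D,m\ge1$ and real $h>0$, there is a nonempty set $\mathcal Q$ of at most $m$ integers in $[D,2D)$ with*
$$u(\mathcal Q,h)\le\frac{2}{D^2h}+e^{-mDh/4}.$$
*If $Dh\ge1/2$, every nonempty set of integers in $[D,2D)$ has $u(\mathcal Q,h)=0$.*

The **interpolation module** combines levels $(\mathcal Q_j,h_j)$, $0\le j\le J$, with $h_j\le1/(6s)$ and $u(\mathcal Q_J,h_J)=0$. For $z\in[0,1]$, put $\sigma=1$ if $z\le1/2$ and $\sigma=-1$ otherwise. Then proceed as follows.

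1. Find the first level $j$ at which each probe $z+3k\sigma h_j$, $0\le k<s$, lies within $h_j$ of $\bigcup_{d\in\mathcal Q_j}\Gamma_d$.
2. Take the nearest such grid point to each probe, breaking ties by a fixed rule.
3. Interpolate the $s$ grid estimates by a polynomial of degree less than $s$. Its value at $z$ is $\hat\psi(t,z)$.

**Lemma 5.3.** *Suppose Assumption 3.1 holds and every grid estimate at level $j$ has mean squared error at most $v_j+r^2$ for the corresponding value of $\psi$. With $u_j=u(\mathcal Q_j,h_j)$ and $u_{-1}=1$,*
$$\mathbb E\|\hat\psi-\psi\|^2\lesssim\sum_{j=0}^Ju_{j-1}\big(h_j^{2s}+v_j\big)+r^2.$$

Later levels may be less accurate, but they are used only where earlier levels leave gaps. To attain (1), we double the degrees from one level to the next until the ratio $\rho$ is exhausted, and then double $h_j$.

## 6. Analysis of the Rates

**Theorem 6.1.** *Let $M\ge1$ and $\rho\ge2$.*

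*(a) There is an $(n,M,\rho)$-profile such that, on every network with that profile and under Assumptions 3.1–3.4, the estimator of Section 5 satisfies*
$$\big(\mathbb E\|\hat\psi-\psi\|^2\big)^{1/2}\lesssim\varepsilon(n,M,\rho)+r_1r_2.$$
*Moreover, $R(n,M,\rho)\asymp\varepsilon(n,M,\rho)$.*

*(b) If Assumption 3.2 is dropped, both statements hold with $n^{-s/(2s+2)}$ in place of $\varepsilon(n,M,\rho)$.*

The proof is in Appendix C. The upper and lower bounds match without logarithmic factors. For $s=2$ they give the following rates.

| Setting | Best guarantee from the profile |
|---|---|
| Curve may vary with the degree | $n^{-1/3}$ |
| Common curve, boundedly many distinct degrees | $n^{-1/3}$ |
| Common curve, degrees within a fixed factor $\rho\ge2$ | $n^{-10/29}$ |
| Common curve, unrestricted degrees | $n^{-4/11}$ |

A profile attaining $n^{-4/11}$ must have $\gtrsim n^{1/11}$ distinct degrees and degree ratio $\gtrsim n^{3/55}$. A single profile attains the rate with both quantities of these orders.

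When an experimenter forms the groups and assigns the treatments, the same formula is the optimum over all of these choices.

**Theorem 6.2 (Saturation experiments).** *Suppose the experimenter chooses an $(n,M,\rho)$-network consisting of disjoint cliques, any law of $T$ given $X$, and any estimator. Suppose Assumptions 3.1 and 3.2 hold and the arrays $(X_i,V_i)_{i\in C}$ are independent across cliques $C$. Then the smallest achievable worst-case value of $(\mathbb E\|\hat\psi-\psi\|^2)^{1/2}$ has order $\varepsilon(n,M,\rho)$.*

The proof is in Appendix D. Equal cluster sizes correspond to $M=1$. They lose a power of $n$, however the common size and the saturations are chosen.

The maximum over networks in Definition 3.5 matters. If dependent units have different degrees, one component can be informative about many doses at once.

**Theorem 6.3.** *There is a network $G$ with at most $n$ units that admits laws satisfying Assumptions 3.1–3.4, such that under every such law the estimator of Section 5 satisfies*
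$$\big(\mathbb E\|\hat\psi-\psi\|^2\big)^{1/2}\lesssim n^{-s/(2s+1)}+r_1r_2.$$
*Moreover, $R(G)\asymp n^{-s/(2s+1)}$.*

The proof is in Appendix E.

## 7. Conclusion

When exposure is the fraction of treated neighbors, the degrees determine both the attainable doses and the extent of the dependence. For twice differentiable curves under overlap and local dependence, the exponent $1/3$ of Chen et al. (2024) is the best guarantee from degrees alone if the curve may vary with the degree. A common curve raises this limit to $4/11$, and further improvement needs additional information, such as the wiring.

These results concern the whole curve in $L^2$. A single contrast at attainable exposures can be easier to estimate. We have not studied the optimality of the term $r_1r_2$, or nuisance models fitted on the estimation sample.

## References

- Baird, S., Bohren, J. A., McIntosh, C., and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Rev. Econ. Stat.*
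- Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
- Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*
- Chen, W., Cai, R., Yang, Z., Qiao, J., Yan, Y., Li, Z., and Hao, Z. (2024). Doubly robust causal effect estimation under networked interference via targeted learning. *ICML*; arXiv:2405.03342.
- Eldridge, S. M., Ashby, D., and Kerry, S. (2006). Sample size for cluster randomized trials: effect of coefficient of variation of cluster size and analysis method. *Int. J. Epidemiol.*
- Forastiere, L., Airoldi, E. M., and Mealli, F. (2021). Identification and estimation of treatment and interference effects in observational studies on networks. *JASA.*
- Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *JASA.*
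- Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B.*
- Kruyswijk, D. and Meijer, H. G. (1977). On small denominators and Farey sequences. *Indag. Math.*
- Marklof, J. (2024). The log moments of smallest denominators. *Integers.*
- Nie, L., Ye, M., Liu, Q., and Nicolae, D. (2021). VCNet and functional targeted regularization for learning causal effects of continuous treatments. *ICLR.*
- Ogburn, E. L., Sofrygin, O., Díaz, I., and van der Laan, M. J. (2024). Causal inference for social network data. *JASA.*
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
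- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA.*
- Schröder, M., Oprescu, M., Feuerriegel, S., and Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: a partial identification framework. arXiv:2602.03459.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

## Appendix A. Proof of Theorem 4.1

The units of a block $b$ share a degree $d_b$, and there are at least $d_b$ of them. Its untreated units share an exposure $Z_b$.

Let $S_b$ be the sum of the covariates over the clique, or over the opposite side in the bipartite case. For $i\in b$, this is a fixed function $S(W_i)$. The $S_b$ are independent and symmetric about zero. A sum of $d$ random signs has no atom larger than $d^{-1/2}$, so $S_b$ has no atom larger than $d_b^{-p/2}$.

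Fix a nonzero smooth function $\eta\ge0$ supported inside $(0,1)$, with derivatives of orders $0,\dots,s$ bounded by one. Put $a=1/20$.

**Lemma A.1.** *Let $D\ge n^{1/(4s+3)}$. Let $I_1,\dots,I_K$ be disjoint open subintervals of $[0,1]$ of length $h$, and suppose $nh^{2s}\le2DK$. For $\theta\in\{0,1\}^K$ and an odd function $\xi:\mathbb Z^p\to[-1/2,1/2]$, set*
$$f_\theta(z)=ah^s\sum_k\theta_k\,\eta\Big(\frac{z-\inf I_k}{h}\Big),$$
$$\mu(t,z,W_i)=(1-t)\big[f_\theta(z)\mathbf 1\{d_i>D\}+\xi(S(W_i))\big].\tag{2}$$
*These functions satisfy Assumption 3.1, and every estimator $\hat f$ has*
$$\sup_{\theta,\xi}\mathbb E\int_0^1(\hat f-f_\theta)^2\gtrsim Kh^{2s+1}.$$

*Proof.* The derivative bounds follow from $h\le1$ and $a+1/2\le1$.

Draw $\xi$ at random. For each pair of opposite nonzero lattice points, use one independent value with the symmetric density $\nu(x)=2\cos^2(\pi x)\mathbf 1\{|x|\le1/2\}$. Let $P_\theta$ be the resulting mixture law of the data. The function $\sqrt\nu$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2$. Hence
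$$\int\big(\sqrt{\nu(x-y)}-\sqrt{\nu(x)}\big)^2dx\le\pi^2y^2.\tag{3}$$

Call a block *high* if $d_b>D$. There are at most $n/D$ high blocks. Let $\mathcal E$ be the event that every high block $b$ has $S_b\ne0$ and $S_b\ne\pm S_{b'}$ for all other blocks $b'$. A union bound gives
$$\mathbb P(\mathcal E^c)\le2n^2D^{-p/2}\le2n^{-1/2}\le1/4.$$

The law of $(X,T)$ does not involve $\theta$ or $\xi$. Condition on a value in $\mathcal E$. The outcomes then depend on $\theta$ only through the variables $f_\theta(Z_b)+\xi(S_b)$, one for each high block with an untreated unit. These are independent, with densities that are shifts of $\nu$. They are also independent of the noise and of the values of $\xi$ used by the other blocks.

Let $N_k$ count these blocks with $Z_b\in I_k$, so that $\sum_kN_k\le n/D$. Flipping $\theta_k$ shifts $N_k$ of the variables by at most $ah^s$ each. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. By (3), the conditional total variation is therefore at most $\pi ah^s\sqrt{N_k}$.

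Let $\tau_k$ be the largest total variation between laws $P_\theta$ whose indices differ only in coordinate $k$. Cauchy–Schwarz gives
$$\frac1K\sum_k\tau_k\le\frac14+\pi ah^s\sqrt{\frac n{DK}}\le\frac14+\frac{\pi\sqrt2}{20}<\frac12.$$
For two indices differing only in coordinate $k$, the average of the two risks on $I_k$ is at least $\frac14a^2h^{2s+1}(1-\tau_k)\int\eta^2$. Average over $\theta$ and sum over $k$. The supremum over $\xi$ is at least the mixture risk, which proves the lemma. ∎

For the version without covariates, delete $\xi$ from (2) and take $V_i(t)=(1-t)\xi_b$ for $i\in b$, with the $\xi_b$ i.i.d. from $\nu$. The same proof applies with $\mathcal E$ the whole sample space.

We will use the following observation. Suppose the $I_k$ avoid $\Gamma_d$ for every degree $d\le D$ occurring in $G$. Then deleting the indicator from (2) does not change the data. After this deletion, Assumption 3.2 holds with $\psi=(1-t)f_\theta$, because $\xi$ is odd and $S_b$ is symmetric.

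**Part (a), the first two terms.** Put
$$m=\min\{M,n^{1/(4s+3)}\},\qquad K=\lceil(nm)^{1/(2s+2)}\rceil,\qquad h=\frac1{2K},\qquad D=\frac Km.$$
Then
$$D\ge n^{1/(2s+2)}m^{-(2s+1)/(2s+2)}\ge n^{1/(4s+3)},\qquad nh^{2s}\le K^2/m=DK.$$

The occurring degrees $d\le D$ contribute at most $K$ grid points to $(0,1)$. Indeed, if $m=M$, they contribute at most $MD=K$. Otherwise $K=\lceil m^2\rceil\le2m^2$, and they contribute at most $\sum_{d\le D}(d-1)\le D^2/2\le K$.

At least $K$ of the $2K$ intervals $((k-1)h,kh)$ therefore avoid these points. Lemma A.1 and the observation give a root mean squared error $\gtrsim h^s\asymp(nm)^{-s/(2s+2)}$. This is the maximum of the first two terms of (1).

**Part (a), the third term.** We may assume that this term is the largest in (1). Write it as $h^s$ and put $D=nh^{2s+1}$. Then $h\ge n^{-2/(4s+3)}$, so $D\ge n^{1/(4s+3)}$. The definition of $h$ also gives $(\rho D)^{-(2s+1)}=h^{2s}$.

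If $d_{\max}\le\rho D$, compare $\mu=0$ with $\mu=(1-t)a\,d_{\max}^{-s}\eta(d_{\max}z)$. The two data laws are identical. The squared distance between the targets is $\asymp d_{\max}^{-(2s+1)}\ge h^{2s}$, which proves the bound.

Otherwise every degree exceeds $D$. Apply Lemma A.1 with any $K=\lfloor1/h\rfloor$ disjoint intervals of length $h$. Its condition holds because $nh^{2s}=D/h\le2DK$, and the squared error is again $\gtrsim h^{2s}$.

**Part (b).** Put $D=n^{1/(2s+2)}$, and let $w$ be the share of units with degree greater than $D$.

If $w\ge1/2$, use (2) with $h=1/D$ and $K=\lfloor D\rfloor$. Here $nh^{2s}=D^2\le2DK$ and $\psi(0,\cdot)=wf_\theta$. Lemma A.1 gives error $\gtrsim D^{-s}$.

If $w<1/2$, compare $\mu=0$ with
$$\mu(t,z,W_i)=(1-t)\,aD^{-s}\,\eta(d_iz-\lfloor d_iz\rfloor)\,\mathbf 1\{d_i\le D\}.\tag{4}$$
This satisfies Assumption 3.1 and vanishes at every exposure that unit $i$ can receive. The data laws are identical, while the second target has $\|\psi\|\ge\int\psi(0,z)\,dz\ge\frac12aD^{-s}\int\eta$.

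**Part (c).** On a $d$-regular network, (4) with $D=d$ satisfies Assumption 3.2 and gives the bound $d^{-s}$. If $d>2n^{1/(4s+3)}$, the other term follows from Lemma A.1 with $D=d/2$, $h=(D/n)^{1/(2s+1)}$ and $K=\lfloor1/h\rfloor$. For smaller $d$, that term is $\lesssim n^{-2s/(4s+3)}$ and is covered by (a).

**Bounds in probability.** Each argument uses finitely many target curves, whose diameter has the order of the bound obtained from them. Replacing $\hat\psi$ by the nearest of these curves at most doubles its error and bounds the new error by that diameter. The bound on the second moment then forces an error of that order with probability bounded away from zero. ∎

## Appendix B. Proofs of Lemmas 5.1–5.3

**Proof of Lemma 5.1.** Conditioning on $W_i$ gives
$$\mathbb E\varphi_i(t,z)-\psi_i(t,z)=\mathbb E\big[(g_i/\hat g_i-1)(\mu-\hat\mu)\big],$$
where all functions are evaluated at $(t,z,W_i)$. This has absolute value at most $cr_1r_2$.

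The indicator in $\varphi_i$ has probability at most $c/(d+1)$, and the residual has conditional second moment at most $5$. Hence $\mathbb E\varphi_i^2\le2+10c^3(d+1)$. Each score is correlated with at most $\beta(A)$ scores in $A$. By Cauchy–Schwarz, the variance of their average is $\lesssim d\,\beta(A)/|A|$. ∎

**Proof of Lemma 5.2.** Every point of $[0,1]$ is within $1/(2d)$ of $\Gamma_d$, which proves the last statement. For the first, we may assume that $\delta:=Dh<1/2$ and $D^2h>2$. In particular, $1/D<\delta/2$.

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. Let $F$ be the set of $z\in[0,1]$ with $\langle qz\rangle\le1/D$ for some positive integer $q<1/\delta$. Each $q$ contributes measure at most $2/D$, so $|F|\le2/(D^2h)$.

Fix $z\notin F$. Dirichlet's theorem gives coprime integers $\ell,q$ with $1\le q\le D$ and $|qz-\ell|\le1/D$. Since $z\notin F$, we have $q\delta\ge1$.

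For any integer $d_0$, the points $d_0z+k\ell/q$, $0\le k<q$, are equally spaced modulo one. At least $\lfloor q\delta\rfloor\ge q\delta/2$ of them are within $\delta/2$ of an integer. Each differs from $(d_0+k)z$ by at most $1/D<\delta/2$. Thus any $q$ consecutive integers include at least $q\delta/2$ values $d$ with $\langle dz\rangle\le\delta$.

The interval $[D,2D)$ contains $\lfloor D/q\rfloor\ge D/(2q)$ disjoint runs of $q$ integers. Therefore a proportion at least $\delta/4$ of its integers satisfy
$$\operatorname{dist}(z,\Gamma_d)=\langle dz\rangle/d\le h.$$
Form $\mathcal Q$ from $m$ independent uniform draws of these integers. Each $z\notin F$ is left uncovered with probability at most $e^{-m\delta/4}$. By Fubini's theorem, $\mathbb E\,u(\mathcal Q,h)\le|F|+e^{-m\delta/4}$, so some choice of $\mathcal Q$ meets the bound. ∎

**Proof of Lemma 5.3.** The probes lie in $[0,1]$ because $3(s-1)h_j<1/2$. The uncovered set at level $J$ is relatively open and null, hence empty. The estimator is therefore defined everywhere.

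Suppose level $j$ is used at $z$. Its nodes are at least $h_j$ apart and within $3sh_j$ of $z$. Each Lagrange coefficient at $z$ is thus at most $(3s)^{s-1}$ in absolute value. Since $|\partial_z^s\psi|\le1$, interpolating the true values has error at most $(3sh_j)^s/s!$. Minkowski's inequality now gives
$$\mathbb E\big(\hat\psi(t,z)-\psi(t,z)\big)^2\lesssim h_j^{2s}+v_j+r^2.$$
No independence between the grid estimates is needed.

If $j\ge1$, some probe was uncovered at level $j-1$. There are $s$ probes and two directions, so this happens on a set of measure at most $2su_{j-1}$. Integrating over $z$ and summing over $t$ completes the proof. ∎

## Appendix C. Proof of Theorem 6.1

For the lower bounds, realize any given profile by a union of graphs $K_{d,d}$, assign treatments by uniform saturation, and apply Theorem 4.1(a) or (b). It remains to prove the bounds for the estimator. These also bound $R(n,M,\rho)$, since we may take $\hat g_i=g_i$ and $\hat\mu=0$.

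**One degree.** Take $d=\lceil n^{1/(2s+2)}\rceil$ and $n_d=2d\lfloor n/(2d)\rfloor$. Use the single level $(\{d\},1/d)$, with $A$ the set of all units. Then $\psi_A=\psi$ even without Assumption 3.2. Lemmas 5.1 and 5.3 give
$$\mathbb E\|\hat\psi-\psi\|^2\lesssim d^{-2s}+d^2/n+r_1^2r_2^2\lesssim n^{-2s/(2s+2)}+r_1^2r_2^2.$$
This proves (b). It also proves (a) when $M<56s$.

**Choice of levels.** Suppose $M\ge56s$. Define $h$ by $h^s=\varepsilon(n,M/(56s),\rho)$, which has the order of $\varepsilon(n,M,\rho)$. Then $n^{-2/(4s+3)}\le h\le n^{-1/(2s+2)}$.

Put $D_0=\lceil nh^{2s+1}\rceil\ge n^{1/(4s+3)}$. These bounds and the three terms of (1) give
$$\frac{D_0}{nh}\le2h^{2s},\qquad D_0^2h\ge1,\qquad\frac{56s}M\le D_0h\le2,\qquad(\rho D_0)^{-(2s+1)}\le h^{2s}.\tag{5}$$

Let $L=\lfloor\log_2\rho\rfloor-1\ge0$, and set
$$D_j=2^{\min(j,L)}D_0,\qquad h_j=2^{\max(j-L,0)}h,\qquad\delta_j=D_jh_j=2^jD_0h.$$
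Let $J$ be the first index with $\delta_J\ge1/2$. Then $J\le\log_2n$. For $j\le J$ we have $\delta_j\le2$ and $h_j\le2/D_0\le1/(6s)$.

Choose $\mathcal Q_j\subset[D_j,2D_j)$ by Lemma 5.2, with radius $h_j$ and
$$m_j=\lceil12s(j+1)/\delta_j\rceil\le14s(j+1)/\delta_j.$$
Then $u_J=0$. The quantity $D_j^2h_j$ grows by a factor of at most $4$ per level, so
$$u_{j-1}\le\frac8{D_j^2h_j}+e^{-3sj}\qquad(0\le j\le J).\tag{6}$$
The case $j=0$ holds because $u_{-1}=1$.

**The profile.** By (5), the number of distinct degrees is at most
$$\sum_jm_j\le\frac{14s}{D_0h}\sum_{j\ge0}(j+1)2^{-j}=\frac{56s}{D_0h}\le M.$$
Their ratio is at most $2^{L+1}\le\rho$.

For each $j$ and each $d\in\mathcal Q_j$, allocate a separate set $A_{j,d}$ of units of degree $d$, with
$$|A_{j,d}|=2d\Big\lfloor\frac n{4(j+1)^2d\,m_j}\Big\rfloor.$$
The argument of the floor is at least one for large $n$, because $dm_j\le28s(j+1)/h\le28s(j+1)n^{2/7}$ and $j\le\log_2n$. The total number of units is at most $\sum_jn/(2(j+1)^2)<n$. We have therefore defined an $(n,M,\rho)$-profile.

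On any network with this profile, Assumption 3.2 and Lemma 5.1 let us apply Lemma 5.3 with $r\lesssim r_1r_2$ and
$$v_j\lesssim\frac{(j+1)^2D_j^2m_j}n\lesssim\frac{(j+1)^3D_j}{nh_j}\lesssim(j+1)^32^jh^{2s}.\tag{7}$$

**Summing the errors.** Insert (6) into Lemma 5.3. The exponential term of (6) contributes at most a constant times
$$h^{2s}\sum_{j\ge0}e^{-3sj}\big(4^{sj}+(j+1)^32^j\big)\lesssim h^{2s}.$$

The other term of (6) contributes a variance sum and a bias sum. By (7) and (5), the variance sum satisfies
$$\sum_j\frac{v_j}{D_j^2h_j}\lesssim\sum_j\frac{(j+1)^3}{n\delta_jh_j}\lesssim\frac1{nD_0h^2}\le\frac{D_0}{nh}\le2h^{2s}.$$

The bias sum is $\sum_jh_j^{2s-1}/D_j^2$. For $j\le L$, its terms are at most $4^{-j}h^{2s}$, because $D_0^2h\ge1$. If $J>L$, the remaining terms grow geometrically, with $h_J\le2/D_L$ and $D_L>\rho D_0/4$. By (5), their sum is
$$\lesssim D_L^{-(2s+1)}\lesssim(\rho D_0)^{-(2s+1)}\le h^{2s}.$$

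Altogether, $\mathbb E\|\hat\psi-\psi\|^2\lesssim h^{2s}+r_1^2r_2^2$. ∎

## Appendix D. Proof of Theorem 6.2

The lower bound is Theorem 4.1(a), which allows any clique sizes and any assignment law.

For the upper bound, use the levels of Appendix C. Replace each allocated set $A$ of units of degree $d$ by $|A|/(2d)$ cliques of size $d+1$. This keeps the degrees and does not increase the number of units.

Independently in each clique, draw $N$ uniformly from $\{0,\dots,d+1\}$ and treat a uniformly chosen subset of size $N$. Fix $t$ and $z\in\Gamma_d$. On the event $N=dz+t$, at least one unit has treatment $t$, and all such units have exposure $z$. Let $\bar Y_t$ be their mean outcome. The statistic
$$(d+2)\,\mathbf 1\{N=dz+t\}\,\bar Y_t$$
has mean $\psi(t,z)$ by Assumption 3.2. Its second moment is at most $2(d+2)$, by Jensen's inequality and $\mathbb E\,Y_i(t,z)^2\le2$.

The average of this statistic over the $|A|/(2d)$ independent cliques has variance $\lesssim d^2/|A|$. This is the bound on the grid estimates used in Appendix C, so that proof applies with $r=0$. ∎

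## Appendix E. Proof of Theorem 6.3

Let $H_D$ be the bipartite graph on two copies of $\{1,\dots,2D\}$ in which $i$ and $k$ on opposite sides are adjacent when $i+k>D+1$. Vertex $i\le D$ has degree $D+i-1$, and every other vertex has degree $2D$. Thus $H_D$ contains every degree in $[D,2D)$.

The graph has $4D$ vertices and minimum degree $D$. On any disjoint union of such graphs, uniform saturation with $\mu=0$, no covariates and independent noise therefore satisfies Assumptions 3.1–3.4.

Put
$$h=n^{-1/(2s+1)},\qquad D_j=2^{sj}\lceil h^{-1/2}\rceil,\qquad h_j=2^jh.$$
Let $J$ be the first index with $D_Jh_J\ge1/2$. For large $n$, we have $1\le J\le\log_2n$ and $D_Jh_J\le2^s$. Hence $D_j\le2^s/h$ and $h_j\le2^s/D_0\le1/(6s)$ for $j\le J$.

Let $G$ consist of
$$k_j=\Big\lfloor\frac n{8(j+1)^2D_j}\Big\rfloor\ge1$$
copies of $H_{D_j}$ for each $j\le J$. It has at most $n$ units.

Take $\mathcal Q_j$ to be all integers in $[D_j,2D_j)$. For $d\in\mathcal Q_j$, let $A_{j,d}$ contain one unit of degree $d$ from each copy of $H_{D_j}$. These units lie in different components, so $\beta(A_{j,d})=1$. Lemma 5.1 gives
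$$v_j\lesssim D_j/k_j\lesssim(j+1)^2D_j^2/n.$$

Lemma 5.2 gives $u_J=0$, and letting $m\to\infty$ in that lemma gives $u_j\le2/(D_j^2h_j)$. Consequently $u_{j-1}\lesssim1/(D_j^2h_j)$. This also holds for $j=0$, since $D_0^2h\le4$. The sum in Lemma 5.3 is thus at most a constant times
$$\sum_j\Big(\frac{h_j^{2s-1}}{D_j^2}+\frac{(j+1)^2}{nh_j}\Big)\le h^{2s}\sum_{j\ge0}2^{-j}\big(1+(j+1)^2\big)\lesssim h^{2s}.$$
This proves the upper bound.

The lower bound is the classical regression argument. Use uniform saturation, i.i.d. standard normal noise, and $\mu=(1-t)f_\theta$, with $f_\theta$ as in Lemma A.1 on $K=\lceil n^{1/(2s+1)}\rceil$ intervals of length $1/K$. Let $N_k$ count the units with exposure in the $k$-th interval, so that $\sum_kN_k\le n$.

By Pinsker's inequality, flipping $\theta_k$ changes the conditional law of the outcomes by at most $aK^{-s}\sqrt{N_k}/2$ in total variation. The average of these bounds over $k$ is at most $a/2$. The last step of the proof of Lemma A.1 then gives $R(G)^2\gtrsim K^{-2s}$. ∎
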